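# Optimal Signature-Based Abduction with Nominals and Inverse Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature-based abduction looks for hypotheses that explain an observation in a prescribed vocabulary. Koopmann, Del-Pinto, Tourret and Schmidt (2020) state that for $\mathcal{ALC}$ inputs one can compute an optimal hypothesis, one that covers all $\mathcal{ALC}$ hypotheses, whenever there is a hypothesis. We show that this fails, because hypotheses may contain cycles of fresh individuals. We then prove a replacement that extends to inputs with nominals and inverse roles. In single exponential time we compute an explanation, written with simultaneous fixpoints, that covers all explanations without such cycles and is optimal whenever any explanation is.

For each of $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCO}$ and $\mathcal{ALCOI}$, the existence of an optimal explanation is N2ExpTime-complete, and the existence of a hypothesis in the input logic is coN2ExpTime-complete. Throughout, the hypotheses in the input logic may use fresh individuals in assertions but not in nominals. For $\mathcal{ALCI}$, the size of the smallest such hypothesis has no elementary bound.

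## 1 Introduction

Abduction asks what must be added to background knowledge so that an observation follows. In description logics (DLs), it serves for diagnosis and for repairing missing entailments (Elsenbroich et al. 2006). In *signature-based* abduction, the addition may use only names from a given set of *abducibles*. There are usually many hypotheses, so one looks for an *optimal* one, which follows from each of the others given the background knowledge.

Koopmann et al. (2020) study this problem for $\mathcal{ALC}$ knowledge bases (KBs). Their main result, Theorem 3, says that a resolution method computes an optimal hypothesis as a disjunction of KBs in $\mathcal{ALCOI}\mu$, the extension of $\mathcal{ALC}$ by nominals, inverse roles and fixpoints. They leave open the complexity of the problem and the treatment of nominals and inverse roles in the input.

We answer both questions, but the theorem first needs a correction. Suppose we observe that a task of project $a$ was put in the same shift as a task it conflicts with:
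$$\exists\mathsf{hasTask}.\big((\mathsf{Day}\sqcap\exists\mathsf{conflict}.\mathsf{Day})\sqcup(\neg\mathsf{Day}\sqcap\exists\mathsf{conflict}.\neg\mathsf{Day})\big)(a).$$
Let the abducibles be $\mathsf{hasTask}$ and $\mathsf{conflict}$. An odd cycle of conflicting tasks explains the observation, and an even cycle does not. An $\mathcal{ALCOI}\mu$ KB cannot tell the two apart unless it names one of the tasks, and it contains only finitely many names. Section 3 turns this into a proof that optimal hypotheses need not exist.

Earlier work treats restricted or neighbouring problems. Del-Pinto and Schmidt (2019) use forgetting for ABox abduction in $\mathcal{ALC}$ when all role names are abducible. Koopmann (2021) drops optimality and asks whether there is an ABox hypothesis with fresh individuals and complex concepts. For $\mathcal{ALC}$, he obtains triple exponential bounds on its size and an N2ExpTime$^{\mathrm{NP}}$ upper bound for its existence, without a matching complexity lower bound. More recent work concerns abduction under repair semantics in lightweight DLs (Haak et al. 2026).

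Our construction labels domain elements with sets of types. This idea comes from the characterisation of uniform interpolants by Lutz and Wolter (2011), and Koopmann (2021) also uses it. Expressing the result by fixpoints is in the spirit of D'Agostino and Hollenberg (2000). Fresh individuals add a constraint satisfaction problem on top of the labelling, as they do in ontology-mediated querying (Bienvenu et al. 2014).

In summary, our contributions are the following.

1. For inputs up to $\mathcal{ALCOI}$, we compute in single exponential time an explanation that is optimal whenever an optimal explanation exists. It always covers all explanations without cycles of fresh individuals, including those with fixpoints and the universal role (Theorem 1).
2. The proviso cannot be removed, even for $\mathcal{ALC}$ inputs and with full least fixpoint logic as output language (Propositions 1 and 2).
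3. Deciding whether the proviso holds is N2ExpTime-complete. Deciding whether there is a hypothesis in the input logic, without fresh nominals, is coN2ExpTime-complete. This also settles the complexity of Koopmann's problem for $\mathcal{ALC}$ (Theorem 2).
4. The smallest $\mathcal{ALCI}$ hypotheses have no elementary size bound (Theorem 3).

## 2 Description Logic Knowledge Bases

A *role* $R$ is a role name $r$, an inverse $r^-$, or the universal role $\triangledown$. We put $(r^-)^-=r$. Concepts of $\mathcal{ALCOI}\mu^\triangledown$ are given by
$$C::=\top\mid A\mid\{a\}\mid X\mid\neg C\mid C\sqcup C\mid\exists R.C\mid\mu X.C,$$
where $X$ occurs only positively in the body of $\mu X.C$. The abbreviations $\bot,\sqcap,\forall,\nu$ and the semantics are standard. We make no unique name assumption. We also admit components of the greatest solution of a finite system of positive equations $X_i=C_i$. Such *simultaneous* fixpoints can be rewritten into nested ones, but our bounds refer to the systems.

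An *axiom* is a concept inclusion (CI) $C\sqsubseteq D$ or an assertion $C(a)$ or $r(a,b)$, with closed concepts. A *KB* is a finite set of axioms, an *ABox* is a KB without CIs, and a *Boolean KB* is a Boolean combination of axioms. A Boolean KB is a *$\Sigma$-KB* if its concept and role names lie in $\Sigma$. It is *over* $N$ if its individual names lie in $N$.

The logic $\mathcal{ALCOI}\mu$ omits $\triangledown$. The letter $\mathcal L$ ranges over $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCO}$ and $\mathcal{ALCOI}$, which also omit fixpoints. These four logics are compact, have the finite model property, and have satisfiability in ExpTime. Every consistent $\mathcal{ALCI}$ KB has a *forest model*: distinct names denote distinct elements, and the remaining elements form trees attached to these.

Fix $\mathcal L$, a signature $\Sigma$ and a finite set $N$ of individual names. A role of $\mathcal L$ is *visible* if its name is in $\Sigma$, and *hidden* otherwise. The *visible atoms* are the concept names in $\Sigma$ and, if $\mathcal L$ has nominals, all $\{a\}$ with $a\in N$. A *cover* from $\mathcal J$ to $\mathcal I$ is a surjection $\pi:\Delta^{\mathcal J}\to\Delta^{\mathcal I}$ such that:

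- $\pi(a^{\mathcal J})=a^{\mathcal I}$ for $a\in N$;
- $C^{\mathcal J}=\pi^{-1}(C^{\mathcal I})$ for every visible atom $C$;
- for every visible $R$ and every $x$, $\pi$ maps the $R$-successors of $x$ onto those of $\pi(x)$.

**Lemma 1.** *If $\pi$ is a cover, then $C^{\mathcal J}=\pi^{-1}(C^{\mathcal I})$ for all closed concepts built from visible atoms, visible roles and $\triangledown$, possibly with fixpoints. If $\mathcal L=\mathcal{ALCOI}$, then $\mathcal I$ and $\mathcal J$ satisfy the same Boolean $\Sigma$-KBs over $N$.*

*Proof.* The map $\pi^{-1}$ commutes with complement, arbitrary unions, $\exists\triangledown$, and $\exists R$ for visible $R$. It therefore also commutes with the transfinite approximation of fixpoints, and the first claim follows by induction. For the second, write $r(a,b)$ as $(\exists r.\{b\})(a)$. ∎

## 3 Signature-Based Abduction

**Definition 1.** An *$\mathcal L$ abduction problem* $\mathfrak P=\langle\mathcal K,\Psi,\Sigma\rangle$ consists of $\mathcal L$ KBs $\mathcal K$ and $\Psi$ and a finite signature $\Sigma$. Let $N_{\mathfrak P}$ be the set of individual names in $\mathcal K\cup\Psi$. We assume it is nonempty, adding $\top(a)$ to $\mathcal K$ if necessary.

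A *candidate* is a $\Sigma$-KB in $\mathcal L$ whose nominals use only names from $N_{\mathfrak P}$. Its assertions may concern any individuals. For a Boolean $\mathcal{ALCOI}\mu^\triangledown$ KB $\mathcal H$, consider the conditions:

- **A1** $\mathcal K\wedge\mathcal H\not\models\bot$.
- **A2** $\mathcal K\wedge\mathcal H\models\Psi$.
- **A3** $\mathcal H$ is a $\Sigma$-KB.
- **A4** $\mathcal K\wedge\mathcal H'\models\mathcal H$ for every candidate $\mathcal H'$ that satisfies A2.

An *explanation* satisfies A2 and A3. A *hypothesis* is an explanation that satisfies A1. Either is *optimal* if it satisfies A4. An *$\mathcal L$-hypothesis* is a candidate that is a hypothesis.

If $\mathfrak P$ has an $\mathcal L$-hypothesis, then every optimal explanation satisfies A1 and is thus an optimal hypothesis.

For $\mathcal L=\mathcal{ALC}$, these are the conditions of Koopmann et al. (2020), whose Section 3 explicitly counts KBs with fresh individuals among the hypotheses to be covered. They additionally require $\mathcal H$ to be a disjunction of $\mathcal{ALCOI}\mu$ KBs. Our negative results hold with or without this requirement, and our method can meet it for inputs without nominals.

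**Cycles.** Let $\mathsf{Odd}=\exists q.((B\sqcap\exists q.B)\sqcup(\neg B\sqcap\exists q.\neg B))$.

**Proposition 1.** *The $\mathcal{ALC}$ problem $\langle\emptyset,\{\mathsf{Odd}(a)\},\{q\}\rangle$ has an $\mathcal{ALC}$-hypothesis but no optimal explanation.*

*Proof.* For every name $b$, the ABox $\{q(a,b),q(b,b)\}$ is a hypothesis. Let $\mathcal H$ satisfy A3 and A4, and choose $b\ne a$ not occurring in $\mathcal H$. Let $\mathcal I$ have domain $\{0,1\}$ and $q^{\mathcal I}=\{(0,1),(1,1)\}$. The name $b$ denotes $1$, and all other names denote $0$. By A4, $\mathcal I\models\mathcal H$.

Obtain $\mathcal J$ by splitting $1$ into $1$ and $1'$, with
$$q^{\mathcal J}=\{(0,1),(0,1'),(1,1'),(1',1)\},\qquad B^{\mathcal J}=\{1\}.$$
Merging $1$ and $1'$ is a cover for $\mathcal{ALCOI}$ and the names in $\mathcal H$, so $\mathcal J\models\mathcal H$. But $\mathcal J\not\models\mathsf{Odd}(a)$, so A2 fails. ∎

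This refutes Theorem 3 of Koopmann et al. (2020) as stated.

**Stronger fixpoint logics.** It does not help to read additional names as existentially quantified, or to use fixpoints of higher arity. Let $\mathsf{Col}_c=\bigsqcup_{j=1}^c(B_j\sqcap\forall r.\neg B_j)$.

**Proposition 2.** *For the $\mathcal{ALC}$ problem $\langle\emptyset,\{(\neg\forall s.\mathsf{Col}_3)(a)\},\{r,s\}\rangle$, no sentence of least fixpoint logic over $r$, $s$ and individual names satisfies A2 and A4.*

*Proof.* Suppose $\varphi$ does. For a finite graph $G$, let $\mathcal I_G$ interpret $r$ as the edge relation and add a root with $s$-edges to all vertices. The root interprets $a$ and all names in $\varphi$.

If $G$ is not 3-colourable, the ABox that lists the edges of $\mathcal I_G$, with fresh names for the vertices, is an explanation. Then $\mathcal I_G\models\varphi$ by A4. If $G$ is 3-colourable, the $B_j$ can be interpreted so that the observation fails. Then $\mathcal I_G\not\models\varphi$ by A2.

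On finite structures, $\varphi$ is invariant under $k$-pebble equivalence for some $k$. Adding the root preserves this equivalence. However, for every $k$ there are $k$-pebble equivalent graphs of which exactly one is 3-colourable (Dawar 1998). ∎

**Fresh nominals.** If there is no $\mathcal L$-hypothesis, A4 holds vacuously. A hypothesis that uses fresh nominals may still exist, and this cannot be detected. This is why we separate A1 from optimality and exclude fresh nominals from candidates. The argument resembles the undecidability of model conservativity (Lutz et al. 2007); see also Jung et al. (2026) for uniform interpolants in hybrid logic.

**Proposition 3.** *It is undecidable whether an $\mathcal{ALC}$ problem that has no $\mathcal{ALC}$-hypothesis has an optimal hypothesis.*

*Proof.* Given a finite set of tiles with horizontal and vertical matching relations $\Theta_1,\Theta_2$, it is undecidable whether the plane has a doubly periodic tiling (Gurevich and Koryakov 1972). Let $\mathsf{Tile}_c=D_c\sqcap\bigsqcap_{c'\ne c}\neg D_{c'}$. Let $\mathcal K$ consist of $\top(a)$ and
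$$\top\sqsubseteq\exists r_1.\top\sqcap\exists r_2.\top\sqcap\bigsqcup_c\Big(\mathsf{Tile}_c\sqcap\bigsqcap_{i=1,2}\forall r_i.\bigsqcup_{(c,c')\in\Theta_i}\mathsf{Tile}_{c'}\Big).$$
Let $\Sigma$ be the signature of $\mathcal K$, and let
$$\Psi=\{\exists r_1.B\sqsubseteq\forall r_1.B,\ \ \exists r_2.B\sqsubseteq\forall r_2.B,\ \ \exists r_1.\exists r_2.B\sqsubseteq\forall r_2.\forall r_1.B\}.$$

Let $\mathcal H$ be a hypothesis. Since $B$ is unconstrained, $r_1$ and $r_2$ are commuting functions in every model of $\mathcal K\wedge\mathcal H$. Each of their values is denoted by a nominal of $\mathcal H$. Otherwise we could add a twin of that value, with the same concept names and neighbours. This would preserve $\mathcal K\wedge\mathcal H$ by Lemma 1 and destroy functionality.

Hence there is no $\mathcal{ALC}$-hypothesis, and the values form a finite set. On the eventual image of $r_1\circ r_2$, the two functions are commuting permutations. They yield a doubly periodic tiling.

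Conversely, take a tiled torus and a name $b_p$ for each position $p$. The CI $\top\sqsubseteq\bigsqcup_p\{b_p\}$ and the assertions $(\forall r_1.\{b_{p+(1,0)}\}\sqcap\forall r_2.\{b_{p+(0,1)}\})(b_p)$ form a hypothesis. It is vacuously optimal. ∎

## 4 Computing Optimal Hypotheses

Fix $\mathfrak P=\langle\mathcal K,\Psi,\Sigma\rangle$ and a finite set $N\supseteq N_{\mathfrak P}$. We describe the interpretations that can be covered by a model of $\mathcal K\wedge\neg\Psi$ and negate the description. The method has four steps.

1. Enumerate the ways in which $\Psi$ can fail at the named individuals and globally.
2. For each, characterise the coverable interpretations by labellings with types.
3. Express the labellings by fixpoints, and negate.
4. If the input has no nominals, eliminate the universal role.

Steps 1 and 2 are defined relative to any logic $\mathcal L$ that contains $\mathcal K$ and $\Psi$. Steps 3 and 4 always use them with $\mathcal{ALCOI}$. Section 5 also uses them with the logic of the problem.

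### 4.1 Step 1: Types and Profiles

We replace each $r(a,b)\in\Psi$ by $(\exists r.B)(a)$ and add $B(b)$ to $\mathcal K$, for a fresh $B\notin\Sigma$. Since $B$ can be interpreted as $\{b\}$, this does not affect A1–A4.

Let $\mathsf{cl}$ consist of the subconcepts of $\mathcal K\cup\Psi$, with abbreviations expanded, and of all $\{a\}$ with $a\in N$ if $\mathcal L$ has nominals. A *type* is a set $t\subseteq\mathsf{cl}$ that respects $\top$, $\neg$ and $\sqcup$, and contains $D$ whenever it contains $C$ and $C\sqsubseteq D\in\mathcal K$. Write $t\to_R t'$ if both of the following hold:

- $C\in t'$ implies $\exists R.C\in t$, for all $\exists R.C\in\mathsf{cl}$;
- $C\in t$ implies $\exists R^-.C\in t'$, for all $\exists R^-.C\in\mathsf{cl}$.

Thus $t\to_R t'$ iff $t'\to_{R^-}t$. In a model $\mathcal I$ of $\mathcal K$, each element $d$ realises the type $\mathsf{tp}_{\mathcal I}(d)=\{C\in\mathsf{cl}\mid d\in C^{\mathcal I}\}$, and $R$-edges respect $\to_R$.

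For a tuple $g=((t_a)_{a\in N},t_*)$ of types, let $T_g$ be the set of types $t$ such that $\{a\}\in t$ implies $t=t_a$. We call $g$ a *profile* if:

- **P1** All its types lie in $T_g$, and $\{a\}\in t_a$ for $a\in N$ if $\mathcal L$ has nominals.
- **P2** $C\in t_a$ for all $C(a)\in\mathcal K$, and $t_a\to_r t_b$ for all $r(a,b)\in\mathcal K$.
- **P3** Either $C\notin t_a$ for some $C(a)\in\Psi$, or $C\in t_*$ and $D\notin t_*$ for some $C\sqsubseteq D\in\Psi$.

### 4.2 Step 2: Labellings

**Definition 2.** A *$g$-labelling* of $\mathcal I$ is a set $Z\subseteq\Delta^{\mathcal I}\times T_g$ such that, for all $(d,t)\in Z$:

- **Z1** $d\in C^{\mathcal I}$ iff $C\in t$, for all visible atoms $C\in\mathsf{cl}$.
- **Z2** If $R$ is visible and $(d,e)\in R^{\mathcal I}$, there is $(e,t')\in Z$ with $t\to_Rt'$.
- **Z3** If $\exists R.C\in t$, there is $(e,t')\in Z$ with $t\to_Rt'$ and $C\in t'$, and with $(d,e)\in R^{\mathcal I}$ if $R$ is visible.

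It is *anchored* if it contains all $(a^{\mathcal I},t_a)$ and some pair with type $t_*$. It is *full* if, in addition, every element of $\mathcal I$ occurs in it.

**Lemma 2.** *If $\mathcal I\models\mathcal K\wedge\neg\Psi$, then $\{(d,\mathsf{tp}_{\mathcal I}(d))\mid d\in\Delta^{\mathcal I}\}$ is a full $g$-labelling for a profile $g$ with $t_a=\mathsf{tp}_{\mathcal I}(a^{\mathcal I})$.*

*Proof.* Let $t_*$ be the type of an element violating a CI of $\Psi$, or any realised type if there is no such element. Conditions P1–P3 and Z1–Z3 follow from the semantics. ∎

Conversely, a full labelling $Z$ of $\mathcal I$ defines an interpretation $\mathcal J_Z$ with domain $Z$:

- $a^{\mathcal J_Z}=(a^{\mathcal I},t_a)$ for $a\in N$.
- $(d,t)\in A^{\mathcal J_Z}$ iff $d\in A^{\mathcal I}$ when $A\in\Sigma$, and iff $A\in t$ otherwise.
- $((d,t),(e,t'))\in r^{\mathcal J_Z}$ iff $t\to_rt'$ and, when $r\in\Sigma$, also $(d,e)\in r^{\mathcal I}$.

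**Lemma 3.** *If $\mathcal I\models\mathcal K$ and $Z$ is a full labelling of $\mathcal I$, then $\mathcal J_Z\models\mathcal K\wedge\neg\Psi$, and $(d,t)\mapsto d$ is a cover.*

*Proof.* By induction on $C\in\mathsf{cl}$, we have $(d,t)\in C^{\mathcal J_Z}$ iff $C\in t$. Concept names are handled by Z1 and the definition. For nominals, Z1 and the definition of $T_g$ show that $(a^{\mathcal I},t_a)$ is the only pair over $a^{\mathcal I}$ and the only pair whose type contains $\{a\}$. For $\exists R.C$, one direction is Z3 and the other is the definition of $\to_R$.

The CIs of $\mathcal K$ therefore hold. Its assertions hold by P2, using $\mathcal I\models\mathcal K$ for role assertions with $r\in\Sigma$. By P3, $\Psi$ fails. The projection is surjective since $Z$ is full, and it maps successors onto successors by Z2. ∎

### 4.3 Step 3: Fixpoints and Negation

We now use $\mathcal{ALCOI}$-labellings. Let $\mathsf{At}_t$ be the conjunction of the visible atoms in $t$ and the negations of those in $\mathsf{cl}\setminus t$. Let $\hat R=R$ for visible $R$, and $\hat R=\triangledown$ otherwise. For each profile $g$, consider the equations $X_t=F_{g,t}$ for $t\in T_g$, where
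$$F_{g,t}=\mathsf{At}_t\ \sqcap\bigsqcap_{R\text{ visible}}\forall R.\bigsqcup_{t\to_Rt'}X_{t'}\ \sqcap\bigsqcap_{\exists R.C\in t}\exists\hat R.\bigsqcup_{t\to_Rt',\ C\in t'}X_{t'}$$
and $t'$ ranges over $T_g$. Let $(G_{g,t})_t$ be the greatest solution, and put
$$\mathcal H_N=\bigwedge_g\Big(\neg\big(\top\sqsubseteq\bigsqcup_{t\in T_g}G_{g,t}\big)\ \vee\ \big(G_{g,t_*}\sqsubseteq\bot\big)\Big).$$

A set $Z$ is a $g$-labelling iff the sets $X_t=\{d\mid(d,t)\in Z\}$ satisfy $X_t\subseteq F_{g,t}$. Hence the $G_{g,t}$ define the greatest $g$-labelling. If $a^{\mathcal I}$ occurs in a labelling, it does so with type $t_a$. It follows that
$$\mathcal I\models\mathcal H_N\quad\text{iff}\quad\mathcal I\text{ has no full labelling for any profile.}\tag{1}$$

Call a Boolean KB *$N$-acyclic* if it is the conjunction of a Boolean KB over $N$ and an ABox with two properties. Its nominals use only names from $N$, and its role assertions between names outside $N$ form an undirected forest without loops or parallel edges. Its concepts may contain fixpoints and $\triangledown$.

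**Lemma 4.** *$\mathcal H_N$ is an explanation, and $\mathcal K\wedge\mathcal H'\models\mathcal H_N$ for every $N$-acyclic explanation $\mathcal H'$.*

*Proof.* The first claim follows from (1) and Lemma 2.

Suppose $\mathcal H'$ is an explanation over $N$ and $\mathcal I\models\mathcal K\wedge\mathcal H'$. If $\mathcal I$ had a full labelling $Z$, Lemmas 1 and 3 would give $\mathcal J_Z\models\mathcal K\wedge\mathcal H'\wedge\neg\Psi$. So $\mathcal I\models\mathcal H_N$.

In general we roll up the forest. For $a\in N$ and $b\notin N$, replace $r(b,a)$ by $(\exists r.\{a\})(b)$ and $r(a,b)$ by $(\exists r^-.\{a\})(b)$. Then repeatedly remove a leaf $b$. If $C$ is the conjunction of the concepts asserted of $b$, and $b$ is an $R$-successor of its neighbour $b'$, assert $(\exists R.C)(b')$. An isolated $b$ is replaced by $\neg(C\sqsubseteq\bot)$.

The result is over $N$. It holds in $\mathcal I$ iff $\mathcal H'$ holds after some reinterpretation of the names outside $N$. It is therefore an explanation entailed by $\mathcal H'$, and the previous case applies. ∎

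**Lemma 5.** *If $\mathfrak P$ has an optimal explanation, then $\mathcal H_N$ is optimal.*

*Proof.* Let $\mathcal H$ be an optimal explanation and fix $a\in N_{\mathfrak P}$. Obtain $\mathcal H^\circ$ by replacing all names outside $N_{\mathfrak P}$ by $a$. These names do not occur in $\mathcal K$ or $\Psi$, so $\mathcal H^\circ$ is an explanation. By Lemma 4, $\mathcal K\wedge\mathcal H^\circ\models\mathcal H_N$.

Let $\mathcal H'$ be a candidate explanation and $\mathcal I\models\mathcal K\wedge\mathcal H'$. Rename the names of $\mathcal H'$ outside $N_{\mathfrak P}$ so that they do not occur in $\mathcal H$. Reinterpret names in $\mathcal I$ so that the renamed KB holds and all names of $\mathcal H$ outside $N_{\mathfrak P}$ denote $a^{\mathcal I}$. By A4, the result satisfies $\mathcal H$ and hence $\mathcal H^\circ$. As $\mathcal H^\circ$ is over $N_{\mathfrak P}$, it also holds in $\mathcal I$. Thus $\mathcal I\models\mathcal H_N$. ∎

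### 4.4 Step 4: Eliminating the Universal Role

With nominals in the input, negated CIs or $\triangledown$ can be necessary.

**Example 1.** Let $\mathcal K=\{A\sqsubseteq\exists r.(\{a\}\sqcap B)\}$, $\Psi=\{B(a)\}$ and $\Sigma=\{A\}$. Every $A(b)$ is a hypothesis, and $\neg(A\sqsubseteq\bot)$ is optimal. A disjunction of $\mathcal{ALCOI}\mu$ KBs that satisfies A3 and A4 holds in a model whose only instance of $A$ is an element it does not name. It still holds after that element is deleted, so it violates A2.

Assume now that $\mathfrak P$ is an $\mathcal{ALC}$ or $\mathcal{ALCI}$ problem. Call $W\subseteq T_g$ *supported* if it contains $t_*$ and all $t_a$, and for each $\exists R.C\in t\in W$ with $R$ hidden, it contains some $t'$ with $t\to_Rt'$ and $C\in t'$. Let $(G^W_{g,t})_{t\in W}$ be the greatest solution of the equations for $t\in W$, with the $\triangledown$-conjuncts omitted and $X_{t'}$ replaced by $\bot$ for $t'\notin W$. Let $\mathcal H_N^+$ be the disjunctive normal form of
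$$\bigwedge_{g}\ \bigwedge_{W\text{ supported}}\ \bigvee_{t\in W}\big(\top\sqsubseteq\neg G^W_{g,t}\big).$$
This is a disjunction of $\mathcal{ALCOI}\mu$ KBs. After negations are pushed inwards, it contains only least fixpoints.

**Lemma 6.** *$\mathcal H_N^+$ is an explanation. If $\mathcal H'$ is a candidate with $\mathcal K\wedge\mathcal H'\models\mathcal H_N$, then $\mathcal K\wedge\mathcal H'\models\mathcal H_N^+$.*

*Proof.* The types in an anchored $g$-labelling form a supported set $W$ for which all $G^W_{g,t}$ are nonempty. Conversely, if all $G^W_{g,t}$ are nonempty, they define an anchored labelling. So $\mathcal I\models\mathcal H_N^+$ iff $\mathcal I$ has no anchored labelling. By (1), $\mathcal H_N^+\models\mathcal H_N$, which gives the first claim.

Suppose $\mathcal I\models\mathcal K\wedge\mathcal H'$ has an anchored labelling $Z$. Let $\mathcal I'$ be the disjoint union of $\mathcal I$ and an unnamed copy of $\mathcal I$. As $\mathcal K$ and $\mathcal H'$ contain no nominals, $\mathcal I'\models\mathcal K\wedge\mathcal H'$.

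Let $\Delta_0$ be the set of elements occurring in $Z$. It contains all $a^{\mathcal I}$ with $a\in N$. By Z2, no visible edge joins it to its complement. Add to $Z$ the pairs $(d,\mathsf{tp}_{\mathcal I'}(d))$ for all $d\notin\Delta_0$. These types contain no nominals and so lie in $T_g$. The new pairs satisfy Z1, Z2, and Z3 for visible roles. For a hidden role, take an actual witness and use its counterpart in the unnamed copy, whose type differs at most in nominals.

We obtain a full labelling of $\mathcal I'$, contradicting $\mathcal K\wedge\mathcal H'\models\mathcal H_N$. ∎

Let $n=|\mathfrak P|+|N|$. There are $2^{O(n)}$ types and $2^{O(n^2)}$ profiles, and each system of equations has size $2^{O(n)}$. Together with Lemmas 4–6, this gives our main result.

**Theorem 1.** *Let $\mathfrak P$ be an $\mathcal L$ abduction problem, for $\mathcal L$ any of $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCO}$, $\mathcal{ALCOI}$, and let $N\supseteq N_{\mathfrak P}$ be finite. Steps 1–3 compute, in time $2^{O(n^2)}$, an explanation $\mathcal H_N$ with simultaneous fixpoints such that:*

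1. *$\mathcal K\wedge\mathcal H'\models\mathcal H_N$ for every $N$-acyclic explanation $\mathcal H'$ in $\mathcal{ALCOI}\mu^\triangledown$;*
2. *if $\mathfrak P$ has an optimal explanation, then $\mathcal H_N$ is optimal.*

*If $\mathcal L$ has no nominals, Step 4 computes an explanation that is a disjunction of $\mathcal{ALCOI}\mu$ KBs and follows, given $\mathcal K$, from the same candidates as $\mathcal H_N$. The time bound is not claimed for Step 4.*

In particular, the existence statement of Koopmann et al. (2020) holds if A4 is restricted to $N$-acyclic candidates.

## 5 Deciding Existence

In this section $N=N_{\mathfrak P}$. Unless stated otherwise, profiles and labellings refer to the logic $\mathcal L$ of the problem.

### 5.1 Colourings

A labelling may give an element several types, whereas an individual name must receive a single one. Treat the elements of $\mathcal I$ as fresh names denoting themselves, and let $V=N\uplus\Delta^{\mathcal I}$. A *colouring* of $\mathcal I$ consists of a profile $g$, a full $g$-labelling $Z$ and a map $h:V\to T_g$ such that:

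- $h(a)=t_a$ for $a\in N$, and $(v^{\mathcal I},h(v))\in Z$ for $v\in V$;
- $h(v)\to_rh(w)$ whenever $r\in\Sigma$ and $(v^{\mathcal I},w^{\mathcal I})\in r^{\mathcal I}$.

**Lemma 7.** *A finite model $\mathcal I$ of $\mathcal K$ has no colouring iff some candidate explanation holds in $\mathcal I$ after reinterpreting names outside $N$. If $\mathcal L$ has no nominals and $\mathcal I$ realises all types realised in models of $\mathcal K$, the explanation can be taken to be an ABox.*

*Proof.* Let $(g,Z,h)$ be a colouring and let $\mathcal H'$ be a candidate true in $\mathcal I$. In $\mathcal J_Z$, interpret each $b\notin N$ as $(b^{\mathcal I},h(b^{\mathcal I}))$. The CIs and concept assertions of $\mathcal H'$ hold by Lemma 1, and its role assertions hold by the condition on $h$. By Lemma 3, $\mathcal H'$ is not an explanation.

For the converse, call an $\mathcal L$ concept *visible* if it is built from visible atoms and roles. Since $\mathcal I$ is finite, for each $d$ there is a visible concept $\chi_d$ that holds exactly at the elements satisfying the same visible concepts as $d$. Let $\xi_d$ be the conjunction of the visible atoms and negated visible atoms true at $d$ and, for each visible $R$, of
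$$\bigsqcap_{(d,e)\in R^{\mathcal I}}\exists R.\chi_e\ \sqcap\ \forall R.\bigsqcup_{(d,e)\in R^{\mathcal I}}\chi_e.$$
Let $\Gamma$ consist of:

- $\chi_{v^{\mathcal I}}(v)$ for $v\in V$, and all $r(v,w)$ true in $\mathcal I$ with $r\in\Sigma$ and $v,w\in V$;
- $\top\sqsubseteq\bigsqcup_d\chi_d$, and $\chi_d\sqsubseteq\xi_d$ for all $d$.

This candidate holds in $\mathcal I$. If it is not an explanation, take $\mathcal J\models\mathcal K\wedge\Gamma\wedge\neg\Psi$ and its profile $g$ from Lemma 2. Put
$$Z=\{(d,\mathsf{tp}_{\mathcal J}(x))\mid x\in\chi_d^{\mathcal J}\},\qquad h(v)=\mathsf{tp}_{\mathcal J}(v^{\mathcal J}).$$
The CIs $\chi_d\sqsubseteq\xi_d$ give Z1, Z2, and Z3 for visible roles. The first CI gives Z3 for hidden roles and a pair with $t_*$. The assertions show that $Z$ is full and that $(g,Z,h)$ is a colouring.

For the last claim, replace the CIs of $\Gamma$ by all assertions $(\forall R_1.\cdots\forall R_k.(\neg\chi_d\sqcup\xi_d))(v)$ with $k\ge0$ and visible $R_i$. If the resulting set and $\mathcal K$ entail $\Psi$, a finite subset suffices by compactness. Otherwise take $\mathcal J$ as before. In defining $Z$, use only those $x$ that are reachable from some $v^{\mathcal J}$ along visible roles, and add all pairs $(e,\mathsf{tp}_{\mathcal I}(e))$. These pairs satisfy Z1–Z3 themselves. By the assumption on $\mathcal I$, they also supply $t_*$ and all witnesses for hidden roles. Again we obtain a colouring. ∎

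### 5.2 Upper Bounds

We must decide whether all finite models of a KB have colourings. By Theorem 3 below, we cannot just guess a small counterexample. Instead we record the order in which pairs drop out of the greatest labelling, and use Ramsey's theorem to discard everything but this order. Ranks of this kind were used for finite models by Bojańczyk (2002). The Ramsey step follows Klin et al. (2015).

We need a special case of the ExpTime bound for tree constraint automata (Demri and Quaas 2023, Theorem 4.16), which builds on Labai et al. (2020).

**Fact.** *Let $\varphi_0(\bar x),\varphi_1(\bar x,\bar y),\dots,\varphi_D(\bar x,\bar y)$ be Boolean combinations of comparisons $<$ and $=$ between variables, where $\bar x,\bar y$ have length $\beta$, and $D,\beta$ are part of the input. It is decidable in exponential time whether the infinite $D$-ary tree has a labelling by $\mathbb Z^\beta$ in which the root satisfies $\varphi_0$, and every node together with its $i$-th child satisfies $\varphi_i$.*

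**Lemma 8.** *Let $\mathcal T\supseteq\mathcal K$ be an $\mathcal{ALCOI}$ KB over $N$ of size $2^{\mathrm{poly}(|\mathfrak P|)}$. Whether every finite model of $\mathcal T$ has a colouring is decidable in nondeterministic time $2^{2^{\mathrm{poly}(|\mathfrak P|)}}$.*

*Proof.* Rewrite the assertions of $\mathcal T$ as CIs with nominals. Define *$\mathcal T$-types* and $\to_R$ on them as in Step 1, using the subconcepts of $\mathcal T$, all $\{a\}$ with $a\in N$, and the concept names in $\Sigma$.

Let $\Pi$ be the set of pairs $p=(g,t)$ with $g$ a profile and $t\in T_g$. For such a pair, put
$$p[R]=\{(g,t')\in\Pi\mid t\to_Rt'\},\qquad p[R,C]=\{(g,t')\in p[R]\mid C\in t'\}.$$

*Records.* A *record* $x$ consists of a $\mathcal T$-type $\tau_x$, a rank function $\rho_x:\Pi\to\mathbb Q\cup\{\infty\}$, and a *reason* for each $p=(g,t)$ of finite rank. The possible reasons mirror Z1–Z3:

- "atom", permitted if $t$ and $\tau_x$ disagree on a visible atom in $\mathsf{cl}$;
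- a visible role $R$;
- a concept $\exists R.C\in t$.

A *context* $\gamma$ consists of records $x_a$ for $a\in N$ and a function $m:\Pi\to\mathbb Q\cup\{\infty\}$. A record $x$ is *admissible* for $\gamma$ if:

- $\{a\}\in\tau_x$ iff $x=x_a$, for all $a\in N$;
- $\rho_x\le m$ pointwise;
- if $p$ has reason $\exists R.C$ with $R$ hidden, then $m(p')<\rho_x(p)$ for all $p'\in p[R,C]$.

Say that $x$ *allows* $y$ along $R$ if $\tau_x\to_R\tau_y$, and $\rho_y(p')<\rho_x(p)$ whenever $p$ has reason $\exists R.C$ in $x$ and $p'\in p[R,C]$. Write $x\to_Ry$ if $x$ allows $y$ along $R$ and $y$ allows $x$ along $R^-$. A record $x$ has the following *demands*:

- for each $\exists R.C\in\tau_x$, a record $y$ with $x\to_Ry$ and $C\in\tau_y$;
- for each $p$ with reason $R$, a record $y$ with $x\to_Ry$ and $\rho_y(p')<\rho_x(p)$ for all $p'\in p[R]$.

A set of admissible records is *closed* if it is finite, contains all $x_a$, and meets all demands of its members.

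Let $X$ be any set of admissible records containing all $x_a$, and write $x_v=v$ for $v\in X$. A *solution* of $X$ is a profile $g$ with $m(g,t_*)=\infty$ together with a map $h:N\uplus X\to T_g$ such that:

- $h(a)=t_a$ for $a\in N$, and $\rho_{x_v}(g,h(v))=\infty$ for all $v$;
- $h(v)\to_rh(w)$ whenever $r\in\Sigma$ and $x_v\to_rx_w$.

**Claim 1.** *All finite models of $\mathcal T$ have colourings iff, in every context, all closed sets have solutions.*

Let $X$ be closed. Define $\mathcal I_X$ with domain $X$ by reading concept names from $\tau_x$, interpreting $r$ as $\to_r$, and interpreting $a$ as $x_a$. The induction of Lemma 3 shows that $x$ realises $\tau_x$, so $\mathcal I_X\models\mathcal T$.

Suppose $(g,Z,h)$ is a colouring of $\mathcal I_X$. We show that $\rho_x(g,t)=\infty$ for all $(x,t)\in Z$. Otherwise choose such a pair of least finite rank and consider its reason.

- The reason "atom" contradicts Z1.
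- For a reason $R$, apply Z2 to the record that meets the demand. This gives a pair in $Z$ of smaller rank.
- For a reason $\exists R.C$, Z3 gives a pair in $Z$. Its rank is smaller, by the definition of $\to_R$ if $R$ is visible and by admissibility if $R$ is hidden.

So all these ranks are infinite. Since $t_*$ occurs in $Z$, also $m(g,t_*)=\infty$, and $(g,h)$ is a solution of $X$.

Conversely, let $\mathcal I$ be a finite model of $\mathcal T$. For each $g$, start with $\Delta^{\mathcal I}\times T_g$ and delete, one at a time, pairs that violate Z1–Z3 with respect to the remaining set. What remains is a labelling $Z_g$. Let the record $x_d$ hold the $\mathcal T$-type of $d$, the deletion time of each $(d,t)$ for each $g$ (or $\infty$), and the violated conditions as reasons. Let $x_a=x_{a^{\mathcal I}}$, and let $m$ be the pointwise maximum of the rank functions.

Every $R$-edge $(d,e)$ gives $x_d\to_Rx_e$, and the records $x_d$ form a closed set. A solution $(g,h)$ yields a colouring of $\mathcal I$ with labelling $Z_g$, by giving $d$ the type $h(x_d)$. Here $t_*$ occurs in $Z_g$ because $m(g,t_*)=\infty$ is attained. This proves Claim 1.

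*Symmetry.* Fix a context $\gamma$ that has a closed set, and let $U_\gamma$ be the union of its closed sets. A finite union of closed sets is closed, and solutions restrict to subsets containing the $x_a$. There are finitely many profiles and types. By compactness, all closed sets have solutions iff $U_\gamma$ has one.

Order automorphisms of $\mathbb Q$ act on records and contexts and preserve all the notions above. Two records are in the same *class* if one is mapped to the other by an automorphism that fixes the numbers in $\gamma$. The set $U_\gamma$ is a union of finitely many classes.

**Claim 2.** *If $U_\gamma$ has a solution, it has one that is constant on classes.*

Let $(g,h)$ be a solution. Choose a finite $X_0\subseteq U_\gamma$ that meets every class of $U_\gamma$ and contains an $r$-edge from one class to another whenever $U_\gamma$ does, for all $r\in\Sigma$.

The numbers in $\gamma$ cut $\mathbb Q$ into finitely many open intervals. A record in a given class is determined by the sets of values it takes in these intervals, and their sizes depend only on the class. Apply the finite product Ramsey theorem (Graham et al. 1990) once for each class. This gives arbitrarily large finite subsets of the intervals such that, within each class, $h$ is constant on the records that use only values from these subsets, from $\gamma$, and $\infty$.

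Some automorphism fixing $\gamma$ moves the values of $X_0$ into these subsets. Extend the resulting constant values to whole classes. Every constraint between two classes is represented in the image of $X_0$ and so holds. The remaining conditions depend only on the class of a record. This proves Claim 2.

*The algorithm.* A record or context consists of exponentially many bits and numbers. Up to automorphism, there are thus doubly exponentially many contexts, classes, and pairs of records in a context. For each context, we compute the classes in $U_\gamma$ and the edges between them. If $U_\gamma\neq\emptyset$, we guess and verify a solution that is constant on classes.

It remains to decide whether a given class lies in $U_\gamma$. Encode a context and a record as a tuple of integers with two further entries $lo<hi$. Bits are encoded by $lo$ and $hi$, the value $\infty$ by $hi$, and finite values by integers strictly between the two. Use one tree direction for each possible demand and one for each $a\in N$.

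The formula $\varphi_0$ fixes the bits and the order pattern of the given context and class. Each $\varphi_i$ says that both records are admissible and that the child has the same $lo$, $hi$ and context. It also says that the child meets the $i$-th demand if the parent has it, or that the child is $x_a$ in the direction for $a$. These formulas have exponential size.

A closed set, with its numbers mapped to integers in order, unfolds into such a tree. Conversely, all values in such a tree lie between $lo$ and $hi$, so its records form a finite and hence closed set. The Fact decides the question in double exponential time. ∎

### 5.3 Lower Bounds

We reduce from the following N2ExpTime-complete tiling problem (cf. Börger et al. 1997). The input is a finite set of tiles, relations $\Theta_1,\Theta_2$ on it, a tile $c_0$, and $n\geq1$ in unary. *Positions* are pairs of numbers below $2^{2^n}$. Let
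$$S_1=\{(p,p')\mid p'=p+(1,0)\},\quad S_2=\{(p,p')\mid p'=p+(0,1)\},\quad S_3=\{((0,0),(0,0))\},$$
and let $\Theta_3=\{(c_0,c_0)\}$. A *tiling* maps positions to tiles so that pairs in $S_\delta$ go to pairs in $\Theta_\delta$, for $\delta=1,2,3$.

**Positions.** We store large numbers in trees, as do Ghilardi et al. (2006). Let $\Sigma_0=\{A,F,V_1,V_2,r,f_1,f_2,s,q\}$, and let $\mathcal K$ consist of $A(a)$ and
$$\top\sqsubseteq\exists r.F\sqcap\exists r.\neg F\sqcap\exists f_1.\top\sqcap\exists f_2.\top\sqcap\bigsqcap_{R\in\{r,f_1,f_2,s\}}\forall R.\neg A.$$
Write $C^1=C$ and $C^0=\neg C$. For an index $j\in\{0,1\}^n$, let
$$\langle j\rangle C=\exists r.(F^{j_1}\sqcap\cdots\exists r.(F^{j_n}\sqcap C)\cdots).$$
In a model of $\mathcal K$, define $\mathrm{pos}(d)$ by letting bit $j$ of coordinate $\kappa$ be $1$ iff $d$ satisfies $\langle j\rangle V_\kappa$. Since $\mathcal K$ provides a path for every $j$, if this bit is $b$ then $d$ satisfies $\langle j\rangle V_\kappa^b$.

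**Defects.** For numbers $x,y<2^{2^n}$, we have $y\ne x+1$ iff one of the following holds:

- $x_0=y_0$;
- the top bits of $x$ and $y$ are $1$ and $0$, respectively;
- for some $j$ and $k=j+1$, the statements "$x_k\ne y_k$" and "$x_j=1$ and $y_j=0$" have different truth values.

Inequality of two numbers is witnessed by a single index. Let a vector $w\in\{0,1\}^{2n+8}$ hold two indices $j,k$ and eight bits $w_{i,\kappa,\iota}$, for $i,\kappa\in\{1,2\}$ and $\iota\in\{j,k\}$. Say that $w$ *describes* $(p_1,p_2)$ if $w_{i,\kappa,\iota}$ is bit $\iota$ of coordinate $\kappa$ of $p_i$. There is then a propositional formula $\beta_\delta$ of polynomial size such that $(p_1,p_2)\notin S_\delta$ iff some $w$ describing the pair satisfies $\beta_\delta$. Put
$$\mathsf{Def}_\delta[w]=\beta_\delta(w)\sqcap\bigsqcap_{i,\kappa,\iota}\exists f_i.\langle\iota\rangle V_\kappa^{w_{i,\kappa,\iota}}.$$

Represent $w$ by new concept names $Q_l$, writing $C^{w_l}$ as $(C\sqcap Q_l)\sqcup(\neg C\sqcap\neg Q_l)$. This gives a single concept $\mathsf{Def}_\delta$ of polynomial size, built from literals by $\sqcap$, $\sqcup$ and $\exists$. For each subconcept $C$, let $C[w]$ result from replacing the $Q_l$ by $\top$ or $\bot$ according to $w$.

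To pass $w$ along edges, use a new concept name $M$. Define $C^*$ by recursively replacing each $\exists R.D$ by $\mathsf{Copy}_R\sqcap\exists R.(M\sqcap D^*)$, where
$$\mathsf{Copy}_R=\bigsqcap_l\ \bigsqcup_{b\in\{0,1\}}\big(Q_l^b\sqcap\forall R.(\neg M\sqcup Q_l^b)\big).$$
By induction, in every interpretation:
$$\text{an instance of }C^*\text{ whose }Q\text{-values are }w\text{ is an instance of }C[w].\tag{2}$$

**The problems.** With $\mathsf{Tile}_c$ and $\mathsf{Odd}$ as in Section 3, let
$$\mathsf{Match}_\delta=\bigsqcup_{(c,c')\in\Theta_\delta}(\forall f_1.\mathsf{Tile}_c\sqcap\forall f_2.\mathsf{Tile}_{c'}),\qquad E=\bigsqcap_\delta(\exists s.\mathsf{Def}_\delta^*\sqcup\forall s.\mathsf{Match}_\delta),$$
$$\Psi=\{(O\sqcup(\mathsf{Odd}\sqcap\neg\forall s.E))(a)\}.$$
Put $\mathfrak P_0=\langle\mathcal K,\Psi,\Sigma_0\rangle$ and $\mathfrak P_1=\langle\mathcal K,\Psi,\Sigma_0\cup\{O\}\rangle$. Both are written in $\mathcal{ALC}$, and we regard them as $\mathcal L$ problems. The assertion $O(a)$ is always a hypothesis for $\mathfrak P_1$.

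**Lemma 9.** *If there is no tiling, then $\mathfrak P_0$ has an $\mathcal{ALC}$ ABox as hypothesis, and $\mathfrak P_1$ has no optimal explanation. If there is a tiling, then $\mathfrak P_0$ has no $\mathcal L$-hypothesis, and $O(a)$ is optimal for $\mathfrak P_1$.*

*Proof.* Assume there is no tiling. Let $\mathcal H_0$ contain $q(a,b)$ and $q(b,b)$. Take a name $b_p$ for each position. For each $\delta$ and $(p,p')\in S_\delta$, take new names $e,e'$ and add
$$s(a,e),\quad s(e,e'),\quad f_1(e',b_p),\quad f_2(e',b_{p'}),\quad(\forall s.\neg\mathsf{Def}_\delta[w])(e)\ \text{ for all }w.$$
Every model of $\mathcal H_0$ satisfies $\mathsf{Odd}(a)$. If it satisfied $(\forall s.E)(a)$, then by (2) each $e'$ would satisfy its $\mathsf{Match}_\delta$, and the tiles of the $b_p$ would form a tiling. So $\mathcal H_0$ is an explanation.

To obtain a model of $\mathcal K\wedge\mathcal H_0$, take one element per name, with the asserted edges. Below each $b_p$, attach a binary $r$-tree of depth $n$ whose leaves hold the bits of $p$. Use two further elements, one in $F$ and one outside $F$, for the successors still required by $\mathcal K$. Let $A$ hold only at $a$, and let $O$ be empty. At each $e'$, the existential restrictions in $\mathsf{Def}_\delta[w]$ hold only if $w$ describes $(p,p')\in S_\delta$. So the concept assertions hold, and $\mathcal H_0$ is a hypothesis.

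Now let $\mathcal H$ satisfy A3 and A4 for $\mathfrak P_1$. Choose the names of $\mathcal H_0$ other than $a$ outside $\mathcal H$. In the model just built, let all names of $\mathcal H$ denote the same element as $a$. By A4, this model satisfies $\mathcal H$. Split $b$ as in Proposition 1, giving both halves the other edges of $b$. The result satisfies $\mathcal K\wedge\mathcal H$ by Lemma 1, but neither $O(a)$ nor $\mathsf{Odd}(a)$. Hence $\mathcal H$ is not an explanation.

Assume next that there is a tiling. Let $\mathcal H'$ be a candidate for $\mathfrak P_1$, and let $\mathcal I\models\mathcal K\wedge\mathcal H'\wedge\neg O(a)$. We show that $\mathcal H'$ is not an explanation.

Interpret the tile names so that each $d$ carries the tile of $\mathrm{pos}(d)$. Then every $d$ satisfies $\mathsf{Match}_\delta$ or some $\mathsf{Def}_\delta[w]$. Indeed, if it satisfies no $\mathsf{Def}_\delta[w]$, then $(\mathrm{pos}(d_1),\mathrm{pos}(d_2))\in S_\delta$ for all $f_1$-successors $d_1$ and $f_2$-successors $d_2$. Both kinds of successor exist, and $S_\delta$ is a partial injection. So the successors of each kind share one position, and $\mathsf{Match}_\delta$ holds.

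Extend $\mathcal I$ to $\mathcal J$ by adding a *copy* $(d,w)$ for all $d\ne a^{\mathcal I}$ and all $w$. Let $\pi$ fix the original elements and send $(d,w)$ to $d$. Pull back abducibles and tile names along $\pi$, with one exception: there is no $r$-, $f_1$- or $f_2$-edge between two copies with different vectors. Let $M$ hold exactly at the copies, and give $(d,w)$ the $Q$-values $w$.

Every edge lifts in both directions, because the other endpoint can be taken to be an original. Hence $\pi$ is a cover for $\mathcal{ALCOI}$, $\{a\}$, and the abducibles and tile names. The role assertions of $\mathcal H'$ still hold among the originals. So $\mathcal J\models\mathcal K\wedge\mathcal H'\wedge\neg O(a)$.

Every copy satisfies $\mathsf{Copy}_R$ for $R\in\{r,f_1,f_2\}$. By $\mathcal K$, the element $a^{\mathcal I}$ has no predecessor along these roles or along $s$. Induction on the subconcepts $C$ of $\mathsf{Def}_\delta$ now shows that $d\in C[w]^{\mathcal I}$ and $d\ne a^{\mathcal I}$ imply $(d,w)\in(C^*)^{\mathcal J}$.

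Consider any $x\in\Delta^{\mathcal J}$. If $\pi(x)$ has an $s$-successor $d$ in some $\mathsf{Def}_\delta[w]$, then $(d,w)$ witnesses $\exists s.\mathsf{Def}_\delta^*$ at $x$. Otherwise $\pi(x)$, and hence $x$, satisfies $\forall s.\mathsf{Match}_\delta$. So $E$ holds everywhere and $\mathcal J\not\models\Psi$.

Thus every candidate explanation entails $O(a)$ given $\mathcal K$, and $O(a)$ is optimal for $\mathfrak P_1$. A candidate explanation for $\mathfrak P_0$ does not mention $O$, so it must be inconsistent with $\mathcal K$. ∎

**Theorem 2.** *Let $\mathcal L$ be $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCO}$ or $\mathcal{ALCOI}$.*

1. *Deciding whether an $\mathcal L$ problem has an optimal explanation is N2ExpTime-complete. The same holds for optimal hypotheses, on problems that have an $\mathcal L$-hypothesis.*
2. *Deciding whether it has an $\mathcal L$-hypothesis is coN2ExpTime-complete.*
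3. *For $\mathcal{ALC}$ and $\mathcal{ALCI}$, deciding whether it has an $\mathcal L$-hypothesis that is an ABox is coN2ExpTime-complete.*

*Hardness holds already when the observation is a single concept assertion.*

*Proof.* The lower bounds follow from Lemma 9.

For (2), Lemma 7 and the finite model property show that there is an $\mathcal L$-hypothesis iff some finite model of $\mathcal K$ has no colouring. Apply Lemma 8 with $\mathcal T=\mathcal K$.

For (3), take a fresh role name $u$. Add to $\mathcal K$ the CI $\top\sqsubseteq\exists u.C_t$ for each type $t$ realised in a model of $\mathcal K$, where $C_t$ is the conjunction describing $t$. The resulting KB $\mathcal T$ is computable in exponential time. By taking disjoint unions, every ABox hypothesis is consistent with $\mathcal T$. By Lemma 7, one exists iff some finite model of $\mathcal T$ has no colouring.

For (1), Theorem 1 reduces the question to whether $\mathcal H_N$ is optimal. For each $\mathcal{ALCOI}$-profile $g$, let $\mathcal T_g$ extend $\mathcal K$ by
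$$X_t\sqsubseteq F_{g,t}\ \ (t\in T_g),\qquad\top\sqsubseteq\bigsqcup_tX_t,\qquad\top\sqsubseteq\exists u.X_{t_*}.$$
Here the $X_t$ are read as fresh concept names, and $\triangledown$ is replaced by a fresh role name $u$. Since $\triangledown$ occurs only existentially, the models of $\mathcal T_g$ are, up to the fresh names, the models of $\mathcal K$ that have a full $\mathcal{ALCOI}$-labelling for $g$.

By equivalence (1) of Section 4.3, $\mathcal H_N$ is optimal iff no candidate explanation is consistent with any $\mathcal T_g$. By Lemma 7 and the finite model property, this holds iff every finite model of every $\mathcal T_g$ has a colouring with respect to $\mathcal L$. Apply Lemma 8 to each of these exponentially many KBs. ∎

## 6 The Size of Hypotheses with Inverse Roles

Although existence has the same complexity for $\mathcal{ALC}$ and $\mathcal{ALCI}$, the triple exponential size bound of Koopmann (2021) does not extend to $\mathcal{ALCI}$.

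Let $S(k,n)$ be the directed graph on the increasing $k$-tuples over $\{1,\dots,n\}$ with an edge from $x$ to $y$ iff
$$x_1<x_2<y_1<x_3<y_2<\dots<x_k<y_{k-1}<y_k.$$
Avart et al. (2017, Theorem 1.7) show that the type-graph of a fixed nontrivial irreducible type with $b$ blocks has chromatic number $\Theta(\log^{(b-2)}n)$, where $\log^{(\ell)}$ is the $\ell$-fold iterated logarithm. For $k=2\ell+2$, the graph $S(k,n)$ is such a type-graph, with the $\ell+2$ blocks $11,2121,\dots,2121,22$. Hence, for fixed $\ell\ge1$,
$$\chi(S(2\ell+2,n))=\Theta(\log^{(\ell)}n).\tag{3}$$

**Theorem 3.** *There is no elementary function $f$ such that every $\mathcal{ALCI}$ problem $\mathfrak P$ with an $\mathcal{ALCI}$-hypothesis has one with at most $f(|\mathfrak P|)$ individual names.*

*Proof.* Fix $\ell$ and $k=2\ell+2$. For $c\ge2$, let $\Sigma=\{r,s\}$ and $\Psi=\{(\neg\forall s.(Y_k\sqcup\mathsf{Col}_c))(a)\}$. Let $\mathcal K$ contain, for $1\le i\le k$,
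$$Y_i\sqsubseteq Y_{i-1}\sqcup\exists r.Y_{i-2}\sqcup\exists r^-.Y_{i+1},$$
where $Y_j=\bot$ for $j\notin\{1,\dots,k\}$. The problem has size $O(c)$.

In an interpretation, a *move* leads from $(d,i)$ to $(d,i-1)$, to $(e,i-2)$ for an $r$-successor $e$ of $d$, or to $(e,i+1)$ for an $r$-predecessor $e$ of $d$. Indices must stay in $\{1,\dots,k\}$. In a model of $\mathcal K$, if $d$ satisfies $Y_i$ then $(d,i)$ starts an infinite sequence of moves.

By (3), there is $n$ with $\chi(S(k,n))>c$. Take the ABox with $r(x,y)$ for the edges of this graph, and with $s(a,x)$ and $C_n(x)$ for its vertices. Here $C_n$ is an $\mathcal{ALCI}$ concept over $\{r\}$ saying that no sequence of $n$ moves starts at the current element with index $k$. In $S(k,n)$, each move from $(x,i)$ to $(y,j)$ has $y_j<x_i$. So the ABox is consistent with $\mathcal K$, with all $Y_i$ empty. In every model of both, no vertex satisfies $Y_k$, and some vertex violates $\mathsf{Col}_c$. The ABox is thus a hypothesis.

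Now let $\mathcal H$ be any $\mathcal{ALCI}$-hypothesis with $n$ individual names, counting $a$. Take a forest model of $\mathcal H$. Interpret $Y_i$ as the set of all $d$ such that $(d,i)$ starts an infinite sequence of moves. Then $\mathcal K$ holds.

Let $V$ be the set of named elements outside $Y_k$. Every $(d,i)$ is reachable from $(d,k)$, so the moves within $V\times\{1,\dots,k\}$ form no cycle. Number these pairs by distinct numbers up to $kn$ that decrease along moves. Sending each $d\in V$ to its $k$ numbers is a homomorphism from $(V,r)$ to $S(k,kn)$.

If $\chi(S(k,kn))\le c$, we can colour $V$ properly with $c$ colours. We extend the colouring along the trees to all elements outside $Y_k$ and interpret the $B_j$ as the colour classes. Then $Y_k\sqcup\mathsf{Col}_c$ holds everywhere, contradicting A2.

So $c<\chi(S(k,kn))$, and (3) gives $\log^{(\ell)}(kn)=\Omega(c)$. Since $\ell$ was arbitrary, no elementary bound exists. ∎

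## 7 Conclusion

Optimal hypotheses need not exist, even for $\mathcal{ALC}$ and an empty background KB. When an optimal explanation exists, one can be computed in single exponential time using simultaneous fixpoints, also for inputs with nominals and inverse roles. Deciding whether it exists is N2ExpTime-complete for all four input logics.

Our method enumerates types, and we have not implemented it. It would be useful to know whether a goal-directed calculus like that of Koopmann et al. (2020) can give the same guarantees for $\mathcal{ALCOI}$. We also leave open their conjecture on the size of optimal hypotheses without fixpoints; Theorem 3 concerns hypotheses in the input logic only.

## References

- Avart, C.; Kay, B.; Reiher, C.; and Rödl, V. 2017. The chromatic number of finite type-graphs. *J. Combin. Theory Ser. B* 122. arXiv:1603.05134.
- Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: a study through disjunctive datalog, CSP, and MMSNP. *ACM Trans. Database Syst.* 39(4).
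- Bojańczyk, M. 2002. Two-way alternating automata and finite models. In *ICALP*.
- Börger, E.; Grädel, E.; and Gurevich, Y. 1997. *The Classical Decision Problem*. Springer.
- D'Agostino, G., and Hollenberg, M. 2000. Logical questions concerning the μ-calculus: interpolation, Lyndon and Łoś–Tarski. *J. Symb. Log.* 65(1).
- Dawar, A. 1998. A restricted second order logic for finite structures. *Inf. Comput.* 143(2).
- Del-Pinto, W., and Schmidt, R. A. 2019. ABox abduction via forgetting in ALC. In *AAAI*.
- Demri, S., and Quaas, K. 2023. Constraint automata on infinite data trees: from CTL(ℤ)/CTL\*(ℤ) to decision procedures. In *CONCUR*. Numbering as in the full version, arXiv:2302.05327.
- Elsenbroich, C.; Kutz, O.; and Sattler, U. 2006. A case for abductive reasoning over ontologies. In *OWLED*.
- Ghilardi, S.; Lutz, C.; and Wolter, F. 2006. Did I damage my ontology? A case for conservative extensions in description logics. In *KR*.
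- Graham, R. L.; Rothschild, B. L.; and Spencer, J. H. 1990. *Ramsey Theory*, 2nd edition. Wiley.
- Gurevich, Y., and Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13.
- Haak, A.; Koopmann, P.; Mahmood, Y.; and Turhan, A.-Y. 2026. ABox abduction for inconsistent knowledge bases under repair semantics. arXiv:2605.01341.
- Jung, J. C.; Kołodziejski, J.; and Wolter, F. 2026. Computation and size of interpolants for hybrid modal logics. arXiv:2602.15821.
- Klin, B.; Kopczyński, E.; Ochremiak, J.; and Toruńczyk, S. 2015. Locally finite constraint satisfaction problems. In *LICS*.
- Koopmann, P. 2021. Signature-based abduction with fresh individuals and complex concepts for description logics. In *IJCAI*. arXiv:2105.00274.
- Koopmann, P.; Del-Pinto, W.; Tourret, S.; and Schmidt, R. A. 2020. Signature-based abduction for expressive description logics. In *KR*. Numbering as in the technical report, arXiv:2007.00757.
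- Labai, N.; Ortiz, M.; and Šimkus, M. 2020. An ExpTime upper bound for ALC with integers. In *KR*.
- Lutz, C.; Walther, D.; and Wolter, F. 2007. Conservative extensions in expressive description logics. In *IJCAI*.
- Lutz, C., and Wolter, F. 2011. Foundations for uniform interpolation and forgetting in expressive description logics. In *IJCAI*.
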